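# Adaptive Lasso for Cox's Model with Nearly as Many Gaussian Covariates as Subjects

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive Lasso for the proportional hazards model takes its weights from the unpenalised partial likelihood estimator, and its oracle property was established for a fixed number $d$ of covariates. We determine how large $d$ can be. We assume Gaussian covariates with a well-conditioned covariance matrix, a fixed set of nonzero coefficients, and a fixed censoring law independent of covariates and failure times. For $n$ uncensored observations, some choice of the tuning parameter gives the oracle property if and only if $(n-d)/(\log n)^2\to\infty$. The lower bound holds along the whole solution path, and it covers dimensions at which the estimator still exists and selects the right variables. With a positive censoring rate, the oracle property is attainable if and only if the weights exist with probability tending to one. For uncensored data with $\log n\ll n-d\ll n$, we also find the exact order at which the unpenalised estimator diverges. In that range the classical tuning conditions are compatible with the oracle property exactly when $n-d\gg n^{1/2}(\log n)^{3/2}$.

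*Some key words:* Adaptive Lasso; Lower bound; Martingale residual; Oracle property; Proportional hazards model.

## 1. Introduction

In the model of Cox (1972), a subject with covariates $z=(z_1,\ldots,z_d)^{\rm T}$ fails at rate
$$h(t\mid z)=h_0(t)\exp(\beta_0^{\rm T}z).\tag{1}$$
Zhang & Lu (2007) selected variables in (1) by penalising the log partial likelihood with $\lambda\sum_j|\beta_j|/|\tilde\beta_j|$, where $\tilde\beta$ is the unpenalised estimator; see Zou (2006) for linear regression. For fixed $d$ they proved the oracle property when $\sqrt n\lambda\to0$ and $n\lambda\to\infty$. Their argument rests on the root-$n$ consistency of $\tilde\beta$. As $d$ grows, $\tilde\beta$ first becomes inconsistent and later ceases to exist. We ask at which point the adaptive Lasso itself breaks down.

Several lines of work allow $d$ to grow. Cai et al. (2005) extended the theory of Fan & Li (2002) to dimensions that are a small power of $n$. In linear regression, Zou & Zhang (2009) treated $d=n^\nu$ with $\nu<1$, and Huang et al. (2008) showed that an initial estimator need only be consistent for suitable proxies of the coefficients. For (1) with $d\gg n$, Bradic et al. (2011) studied folded concave penalties and Huang et al. (2013) studied the Lasso. Neither of these methods uses $\tilde\beta$.

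The estimator $\tilde\beta$ has been studied when $d/n$ has a limit in $(0,1)$. Following Sur & Candès (2019) and Candès & Sur (2020), Zhang et al. (2022) described a phase transition for its existence and derived its bias under a further convergence assumption. Massa et al. (2023) gave a replica analysis. We know of no published oracle theorem for the estimator of Zhang & Lu with $d$ comparable to $n$, and of no matching lower bound.

We give both, for Gaussian covariates, fixed nonzero coefficients and completely independent censoring. With censoring, the only obstruction is the existence of $\tilde\beta$. Without censoring there is a second one: $\tilde\beta$ exists once $n-d\gg\log n$, but the oracle property needs $n-d\gg(\log n)^2$. The true coefficients stay fixed, so this failure differs from the nonuniformity under local alternatives found by Pötscher & Schneider (2009).

## 2. Partial Likelihood in Growing Dimension

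Let $(T_i,C_i,z_i)$, $i=1,\ldots,n$, be independent copies of the failure time, censoring time and covariate vector. Put $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$, and let $Z$ have rows $z_i^{\rm T}$. The log partial likelihood is $l_n(\beta)=-L(Z\beta)$, where
$$L(\eta)=\sum_{i=1}^n\delta_i\Big[\log\Big\{\sum_{j=1}^nI(\tilde T_j\ge\tilde T_i)e^{\eta_j}\Big\}-\eta_i\Big].$$
We write $m=n-d$ and assume the following throughout.

*Condition 1.* The dimension satisfies $d<n$ and $d\to\infty$. The covariates are $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

*Condition 2.* The support of $\beta_0$ is $S=\{1,\ldots,q\}$ with $q\ge1$. The quantities $q$, $\beta_{0S}$ and $\Sigma_{SS}$ do not depend on $n$.

*Condition 3.* The function $H_0(t)=\int_0^th_0$ is a fixed, strictly increasing map of $[0,\infty)$ onto itself. The time $C_i$ has a fixed law on $(0,\infty]$ and is independent of $(T_i,z_i)$.

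We call the data *uncensored* if $C_i=\infty$ almost surely, and *censored* otherwise. The conditions allow the autoregressive Gaussian design and the uniform censoring simulated by Zhang & Lu (2007). No irrepresentable condition is imposed.

Let $\mathcal E_n$ be the event that $l_n$ has a unique maximiser $\tilde\beta$. A statement holds *on $\mathcal E_n$ with high probability* if the probability that $\mathcal E_n$ occurs and the statement fails tends to zero. Stochastic orders on $\mathcal E_n$ refer to variables multiplied by $I(\mathcal E_n)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$ with probability tending to one.

## 3. Limits of Adaptive Lasso Estimation

### 3·1. *The estimator*

On $\mathcal E_n$, let $\hat\beta=\hat\beta(\lambda)$ be the unique minimiser of
$$-\frac1nl_n(\beta)+\lambda\sum_{j=1}^d|\beta_j|/|\tilde\beta_j|^\gamma.\tag{2}$$
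Here $\gamma>0$ is fixed, and $\tilde\beta_j=0$ forces $\hat\beta_j=0$. The estimator of Zhang & Lu has $\gamma=1$.

Let $\check\beta$ maximise the partial likelihood of the true submodel, and let $I_1$ be the information matrix of that submodel. A choice of $\lambda$, possibly depending on the data, has the *oracle property* if
$${\rm pr}(\mathcal E_n,\ \hat\beta_{S^c}=0)\to1,\qquad\sqrt n(\hat\beta_S-\beta_{0S})\to N(0,I_1^{-1})\ \text{in distribution}.$$
This is also the limit law of $\sqrt n(\check\beta-\beta_{0S})$.

### 3·2. *Upper and lower bounds*

Define
$$\nu_n=\Big\{\Big(\frac1m+\frac1d\Big)\log d\Big\}^{1/2},\qquad\rho_n=\nu_n^\gamma(\log d)^{1/2}.$$
The first theorem does not require ${\rm pr}(\mathcal E_n)\to1$, so it also applies at the boundary of existence.

**Theorem 1.** *Assume Conditions 1–3 and $m/\log n\to\infty$. Take $\lambda=\epsilon_nn^{-1/2}\|\tilde\beta\|_\infty^\gamma$, where $\epsilon_n$ is deterministic, $\epsilon_n/\rho_n\to\infty$ and $\epsilon_n=O\{(\log d)^{1/2}\}$. Then, on $\mathcal E_n$:*

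(i) *(Sparsity) the support of $\hat\beta$ is $S$ with high probability;*

(ii) *(Distance from the oracle) $\sqrt n\|\hat\beta_S-\check\beta\|=O_p(\epsilon_n)$.*

The next theorem shows that the order $\rho_n$ cannot be improved for uncensored data with $\log n\ll m\ll n$, even if $\lambda$ is chosen with knowledge of $\beta_0$.

**Theorem 2.** *Assume Conditions 1–3, uncensored data and $m=o(n)$. On $\mathcal E_n$ with high probability, every $\lambda\ge0$ for which $\hat\beta_{S^c}(\lambda)=0$ satisfies*
$$\sqrt n\,\|\hat\beta_S(\lambda)-\check\beta\|\ge c\,(\log n)^{1/2}\Big(\frac{\log n}{m+\log n}\Big)^{\gamma/2}.\tag{3}$$

**Corollary 1.** *Under Conditions 1–3, some choice of $\lambda$ has the oracle property if and only if*
$${\rm pr}(\mathcal E_n)\to1\qquad\text{and}\qquad\frac{n-d}{(\log n)^{1+1/\gamma}}\to\infty.$$
*For uncensored data the second requirement implies the first. For censored data the first implies the second.*

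For example, take $\gamma=1$, uncensored data and $d=n-\lceil(\log n)^{3/2}\rceil$. With probability tending to one the estimator exists and its path contains the true model. Yet every point of the path that selects the true model is at distance at least $cn^{-1/2}(\log n)^{1/4}$ from $\beta_0$. Proofs of the theorems and the corollary are in Appendix 1.

## 4. The Weights and the Tuning Parameter

### 4·1. *The unpenalised estimator*

Put $\sigma^2=\beta_0^{\rm T}\Sigma\beta_0$. Choose a $d\times(d-1)$ matrix $B$ with $B^{\rm T}\Sigma B=I$ and $B^{\rm T}\Sigma\beta_0=0$, and write
$$\tilde\beta=\tilde a\,\beta_0/\sigma+B\tilde\theta.\tag{4}$$
Thus $\tilde a$ measures signal and $\tilde\theta$ measures noise. Most of the work lies in comparing them when both may diverge. Let $\ell=\log(n/m)$.

**Proposition 1.** *Assume Conditions 1–3.*

(i) *We have ${\rm pr}(\mathcal E_n)\to1$ if the data are uncensored and $m/\log n\to\infty$, and also if $\limsup d/n<{\rm pr}(\delta_1=1)$. If the data are censored and $m=o(n)$, then ${\rm pr}(\mathcal E_n)\to0$.*

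(ii) *If $m/\log n\to\infty$, then on $\mathcal E_n$ we have $\tilde a>0$ with high probability and $\|\tilde\theta\|/\tilde a=O_p\{(n/m)^{1/2}\}$.*

(iii) *If the data are uncensored and $m=o(n)$, then on $\mathcal E_n$ with high probability $\tilde\theta\ne0$ and $|\tilde a|\le C\|\tilde\theta\|\{(m+\log n)/n\}^{1/2}$. If also $m/\log n\to\infty$, then*
$$\tilde a\asymp(n\ell/m)^{1/2},\qquad\|\tilde\theta\|\asymp n\ell^{1/2}/m.\tag{5}$$

The proof is in Appendix 2. It starts from a deterministic fact: every fitted Cox predictor lies within $L_1$ distance $3n$ of a predictor that orders the failures perfectly.

### 4·2. *Parameter tuning*

In the setting of (5), the unpenalised estimates of the nonzero coefficients diverge. The admissible range of $\lambda$ moves with them.

**Theorem 3.** *Assume Conditions 1–3, uncensored data, $\gamma=1$, $m/\log n\to\infty$ and $m=o(n)$. Let $\lambda_n$ be deterministic.*

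(i) *The oracle property holds if $\lambda_n(m/\ell)^{1/2}\to0$ and $m\lambda_n/(\ell^{1/2}\log n)\to\infty$.*

(ii) *It holds only if $\lambda_n(m/\ell)^{1/2}\to0$ and $\liminf m\lambda_n/(\ell^{1/2}\log n)>0$.*

(iii) *Some sequence with $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$ has the oracle property if and only if $m/\{n^{1/2}(\log n)^{3/2}\}\to\infty$.*

## 5. Discussion

Under Conditions 1–3 the adaptive Lasso remains efficient long after its initial estimator has become inconsistent. Overfitting inflates the important coefficients by a common factor, which the tuning rule of Theorem 1 removes. For $\gamma=1$ and $\log n\ll m\ll n$, what remains is an irrelevant covariate whose initial estimate and score are both extreme. Each contributes a factor $(\log n)^{1/2}$, and excluding this covariate shrinks the important coefficients by about $m^{-1/2}\log n$ standard errors.

The lower bound concerns the estimator (2), and other methods can work when $d>n$. Our proofs use Gaussian covariates and fixed $q$. They also use censoring independent of the covariates, which is stronger than the conditional independence assumed by Zhang & Lu (2007). We have not identified the constants in (3) and (5), or studied whether generalised crossvalidation finds an admissible $\lambda$.

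## Appendix 1

### *Proofs of the theorems*

We take Proposition 1 as given. As in Wainwright (2009), we check optimality conditions at the solution restricted to $S$. Our use of rotational invariance follows Sur & Candès (2019) and Zhao et al. (2022).

Label the subjects in increasing order of $\tilde T_i$. Almost surely no failure time is tied with another observed time. For $\eta\in\mathbb R^n$ put
$$R_k=\sum_{j\ge k}e^{\eta_j},\qquad\Lambda_k=\sum_{l\le k}\delta_l/R_l,\qquad w_i=e^{\eta_i}\Lambda_i.$$
The vector of martingale residuals $r=r(\eta)=-\nabla L(\eta)$ has entries $r_i=\delta_i-w_i$. Exchanging the order of summation gives
$$M_k:=\sum_{i\le k}r_i=R_{k+1}\Lambda_k\ge0,\qquad M_n=0.\tag{A1}$$

Let $X=Z_S$ and $r^*=r(X\beta_{0S})$, and write $Z_{S^c}=X\Sigma_{SS}^{-1}\Sigma_{SS^c}+\Xi$. The matrix $\Xi$, with columns $\xi_k$ for $k>q$, is independent of $X$ and the outcomes. Its rows are $N(0,\Omega)$, where $\Omega$ obeys the eigenvalue bounds of Condition 1.

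Put $x=Z\beta_0/\sigma$ and $W=ZB$. Then $W$ is a standard Gaussian matrix independent of $x$ and the outcomes. Rotating its columns preserves $\mathcal E_n$ and rotates $\tilde\theta$, so $\tilde\theta$ is spherically distributed given $\mathcal E_n$. Since $\|B\|\le C$, on $\mathcal E_n$ with high probability
$$\|\tilde\beta-\tilde a\beta_0/\sigma\|_\infty\le C\|\tilde\theta\|(d^{-1}\log d)^{1/2}.\tag{A2}$$
If $m/\log n\to\infty$, Proposition 1(ii) therefore gives
$$\|\sigma\tilde\beta/\tilde a-\beta_0\|_\infty=O_p(\nu_n)=o_p(1).\tag{A3}$$

**Lemma A1.** *Let $\mathcal B$ be the ball of radius $n^{-1/3}$ about $\beta_{0S}$, and put $U(b)=Z^{\rm T}r(Xb)$.*

(a) *The Hessian of $L(Xb)/n$ tends to $I_1>0$ in probability, uniformly on $\mathcal B$, and $\sqrt n(\check\beta-\beta_{0S})\to N(0,I_1^{-1})$.*

(b) *We have $\|r^*\|=O_p(\sqrt n)$, and $\|r^*\|\ge c\sqrt n$ with probability tending to one.*

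(c) *Uniformly in $k>q$ and $b\in\mathcal B$, $|U_k(b)-\xi_k^{\rm T}r^*|\le C\|U_S(b)\|+o_p(\sqrt n)$.*

*Proof.* If ${\rm pr}(\tilde T_1\ge\tau)>0$, the score and information of the true submodel on $[0,\tau]$ obey the central limit theorem and law of large numbers of Andersen & Gill (1982, Theorems 3.2 and 4.1). By compensation, later failures contribute at most $E\sum_i\delta_iI(\tilde T_i>\tau)\|z_{iS}\|^2$ to the mean squared score and to the expected trace of the information. This is an arbitrarily small multiple of $n$ for suitable $\tau$, so both limits extend to the whole time axis. The matrix $I_1$ is positive definite because the covariates in each population risk set have a density.

On $\mathcal B$, the vector $v=X(b-\beta_{0S})$ has $\|v\|_\infty=O_p\{n^{-1/3}(\log n)^{1/2}\}$. All risk-set probabilities, and hence the Hessian, change by factors between $e^{-2\|v\|_\infty}$ and $e^{2\|v\|_\infty}$. Convexity now gives (a).

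In the original labelling, $r^*$ is the terminal value of a martingale with at most $n$ jumps, each of conditional mean square at most one. Thus $E\|r^*\|^2\le n$. Take $k$ to be the last index with $\tilde T_k\le\tau$, for a small fixed $\tau>0$. By (A1) and the law of large numbers,
$$\sqrt n\|r^*\|\ge M_k\ge(R_{k+1}/R_1)\sum_{i\le k}\delta_i\ge cn.$$
This proves (b).

The first two derivatives of $w_i$ in direction $v$ are bounded by $Cw_i\|v\|_\infty$ and $Cw_i\|v\|_\infty^2$. Hence $r(Xb)-r^*$ equals $J(b-\beta_{0S})$ plus a remainder of norm $O_p(n^{-1/6}\log n)$. Here $J$ is an $n\times q$ matrix independent of $\Xi$, with $\|J\|=O_p\{(n\log n)^{1/2}\}$. Since $\max_k\|J^{\rm T}\xi_k\|=O_p(\sqrt n\log n)$ and $\max_k\|\xi_k\|=O_p(\sqrt n)$, part (c) follows from the decomposition of $Z_{S^c}$. ∎

*Proof of Theorem 1.* Multiply (2) by $n$. By (A3), the penalty coefficients on $S$ are $O_p(\epsilon_n\sqrt n)$. By Lemma A1(a) and convexity, the minimiser $b$ over vectors supported on $S$ satisfies
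$$\|b-\check\beta\|=O_p(\epsilon_n/\sqrt n),\qquad\|U_S(b)\|=O_p(\epsilon_n\sqrt n).$$
With high probability $b$ lies in $\mathcal B$ and has no zero entry. Parts (b) and (c) of the lemma give $\max_{k>q}|U_k(b)|=O_p\{(n\log d)^{1/2}\}$. Using (A3) again,
$$\max_{k>q}\frac{|U_k(b)|\,|\tilde\beta_k|^\gamma}{n\lambda}=O_p(\rho_n/\epsilon_n)=o_p(1).$$
Thus $(b^{\rm T},0)^{\rm T}$ satisfies the optimality conditions of (2) with high probability. ∎

**Lemma A2.** *If $m=o(n)$, then on $\mathcal E_n$ with high probability some $k>q$ satisfies both*
$$|\tilde\beta_k|\ge c\|\tilde\theta\|(n^{-1}\log n)^{1/2},\qquad|\xi_k^{\rm T}r^*|\ge c(n\log n)^{1/2}.$$

*Proof.* Let $p=d-q$. Choose $B$ so that the first $q-1$ columns of $W$ are combinations of the columns of $X$ and the last $p$ are $\Xi\Omega^{-1/2}$. The last $p$ entries of $\tilde\theta$ then form $\vartheta=\Omega^{1/2}\tilde\beta_{S^c}$. Put $V=\Omega^{-1/2}\Xi^{\rm T}r^*$. With high probability $\|\vartheta\|\ge\|\tilde\theta\|/2$ and, by Lemma A1(b), $\|V\|\ge cn$.

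The pair $(\vartheta,V)$ is jointly rotation invariant given $\mathcal E_n$. Given the two lengths and the cosine $\varrho$ of the angle between them, the directions are distributed as $e_1$ and $\varrho e_1+(1-\varrho^2)^{1/2}e_2$. Here $e_1,e_2$ are obtained by orthonormalising independent $N(0,I_p)$ vectors $g_1,g_2$. Now $\sqrt p\,e_j-g_j$ is a combination of $g_1$ and $g_2$ with $o_p(1)$ coefficients, and $\|\Omega^{\pm1/2}g_j\|_\infty=O_p\{(\log p)^{1/2}\}$. It therefore suffices to show, uniformly in $\varrho$, that
$$u=\Omega^{-1/2}g_1,\qquad v=\Omega^{1/2}\{\varrho g_1+(1-\varrho^2)^{1/2}g_2\}$$
have a common coordinate at which both exceed $t=c(\log p)^{1/2}$ in absolute value.

Let $Y=\sum_k\{\min(|u_k|,|v_k|)-t\}_+$. This is a $C\sqrt p$-Lipschitz function of $(g_1,g_2)$, so ${\rm var}(Y)\le Cp$ by the Gaussian Poincaré inequality. For centred jointly normal variables, the events $|u_k|>t+1$ and $|v_k|>t+1$ are nonnegatively correlated (Šidák, 1967). The variances of $u_k$ and $v_k$ are bounded below, so $EY\ge p^{3/4}$ for small $c$ and large $p$. Chebyshev's inequality gives ${\rm pr}(Y=0)\le Cp^{-1/2}$. ∎

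*Proof of Theorem 2.* The events used below do not depend on $\lambda$. Suppose that $\hat\beta_{S^c}=0$. If $\hat\beta_S\notin\mathcal B$, the left side of (3) exceeds $n^{1/6}/2$ and we are done. Otherwise $\hat\beta_S$ has the correct signs, and $U=U(\hat\beta_S)$ satisfies
$$U_j=n\lambda\,{\rm sign}(\beta_{0j})|\tilde\beta_j|^{-\gamma}\quad(j\le q),\qquad|U_k|\,|\tilde\beta_k|^\gamma\le n\lambda\quad(k>q).\tag{A4}$$
By Lemma A1(a),
$$\hat\beta_S-\check\beta=-\{I_1^{-1}+o_p(1)\}U_S/n.\tag{A5}$$
Fix a small $c'>0$. If $\|U_S\|\ge c'(n\log n)^{1/2}$, then (3) follows from (A5). If not, Lemma A1(c) shows that the index $k$ of Lemma A2 has $|U_k|\ge c(n\log n)^{1/2}$. By (A2) and Proposition 1(iii), $|\tilde\beta_1|\le C\|\tilde\theta\|\{(m+\log n)/n\}^{1/2}$. Hence (A4) gives
$$|U_1|\ge|U_k|\,\Big|\frac{\tilde\beta_k}{\tilde\beta_1}\Big|^\gamma\ge c(n\log n)^{1/2}\Big(\frac{\log n}{m+\log n}\Big)^{\gamma/2},$$
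and (A5) again yields (3). ∎

*Proof of Corollary 1.* If both requirements hold, then $\rho_n\to0$. Theorem 1 with $\epsilon_n=\rho_n^{1/2}$ and Lemma A1(a) give the oracle property.

Conversely, the oracle property includes ${\rm pr}(\mathcal E_n)\to1$. Suppose that it holds while $m=O\{(\log n)^{1+1/\gamma}\}$ along a subsequence. By Proposition 1(i), the data are uncensored. If $m/\log n$ is bounded along a further subsequence, the bound (3) diverges, which contradicts tightness. So $m/\log n\to\infty$ and (A3) applies.

Let $\psi_j={\rm sign}(\beta_{0j})|\beta_{0j}|^{-\gamma}$ for $j\le q$. By (A3) and (A4),
$$U_S=\sqrt n\,t_n\{\psi+o_p(1)\},\qquad t_n=\sqrt n\lambda(\sigma/\tilde a)^\gamma.$$
By (3) and (A5), $t_n\ge c$ with probability tending to one. Consequently, with probability tending to one,
$$\sqrt n\,\psi^{\rm T}(\hat\beta_S-\check\beta)=-t_n\{\psi^{\rm T}I_1^{-1}\psi+o_p(1)\}\le-c.\tag{A6}$$
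The two estimators therefore cannot have the same normal limit. The last two assertions of the corollary follow from Proposition 1(i), applied along subsequences. ∎

*Proof of Theorem 3.* Put $\epsilon_n=\lambda_n(m/\ell)^{1/2}$. By (5) and (A3), $\lambda_n\asymp\epsilon_nn^{-1/2}\|\tilde\beta\|_\infty$, and $\rho_n\asymp m^{-1/2}\log n$. The proof of Theorem 1 is unchanged when $\lambda$ is multiplied by a factor bounded above and below. This gives (i).

Suppose that the oracle property holds. Since $t_n\asymp\epsilon_n$, the argument at (A6) forces $\epsilon_n\to0$. Then $U_S=o_p(\sqrt n)$, so Lemmas A1(c) and A2 and (A4) give $n\lambda_n\ge c\|\tilde\theta\|\log n$. With (5), this proves (ii).

By (i) and (ii), a sequence as in (iii) exists exactly when $(n\ell)^{1/2}m^{-1}\log n\to0$. This is the stated condition, because $\ell\le\log n$ always and $\ell\ge(\log n)/3$ when $m\le n^{2/3}$. ∎

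## Appendix 2

### *Proof of Proposition 1*

Write $g$ for a standard normal vector and $\omega(\mathcal T)=E\sup_{v\in\mathcal T}g^{\rm T}v$. We use two published results.

*Gordon's inequality* (Gordon, 1985, 1988). Let $G$ be an $N\times k$ standard Gaussian matrix, $\mathcal Y$ a subset of the unit ball of $\mathbb R^N$, and $\mathcal T$ a subset of the unit sphere of $\mathbb R^k$. With probability at least $1-e^{-t^2/2}$,
$$\inf_{v\in\mathcal T}\sup_{y\in\mathcal Y}y^{\rm T}Gv\ge\omega(\mathcal Y)-\omega(\mathcal T)-t.$$
In particular, a uniformly distributed subspace of codimension $N$ misses $\mathcal T$ with probability tending to one when $\sqrt N-\omega(\mathcal T)\to\infty$.

*The kinematic bound* (Amelunxen et al., 2014, Theorem I). For a closed convex cone $\mathcal K\subset\mathbb R^n$ with projection $\Pi$, let $\Delta(\mathcal K)=E\|\Pi g\|^2=n-E\|g-\Pi g\|^2$. A uniformly distributed $k$-dimensional subspace meets $\mathcal K\setminus\{0\}$ with probability at least $1-\epsilon$ if $\Delta(\mathcal K)+k\ge n+\{8n\log(4/\epsilon)\}^{1/2}$. The same paper gives $\Delta=\sum_{j\le n}1/j$ for the cone of nonincreasing vectors.

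From now on let
$$\mathcal K=\{\eta:\eta_i\ge\eta_j\text{ whenever }\delta_i=1\text{ and }j>i\},\qquad D(\eta)=\min_{v\in\mathcal K}\|\eta-v\|_1.$$
The event $\mathcal E_n$ occurs exactly when no $\beta\ne0$ has $Z\beta\in\mathcal K$, and $L(Z\beta)$ is then strictly convex and coercive (Jacobsen, 1989). Arguments about random subspaces are conditional on $x$ and the outcomes. Inequalities involving $c$ or $C$ hold with high probability, on $\mathcal E_n$ where necessary.

Subjects censored before the first failure do not enter $L$ and are not constrained by $\mathcal K$, so we omit them in the next lemma. For the others put $\kappa_i=-\log\Lambda_i$. By (A1),
$$\eta_i=\kappa_i+\log w_i,\qquad\kappa_k-\kappa_{k+1}=\log(1+\delta_{k+1}/M_k).\tag{A7}$$

**Lemma A3.** *If $\eta$ minimises $L$ over a linear subspace, then*
$$\sum_iw_i\log w_i\le2n,\qquad D(\eta)\le\sum_i\{\delta_i|\log w_i|+(1-\delta_i)(\log w_i)_+\}\le3n.$$

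*Proof.* We have $r^{\rm T}\eta=0$. By (A7) and summation by parts,
$$\sum_i(w_i-\delta_i)\log w_i=r^{\rm T}\kappa=\sum_{k<n}M_k\log(1+\delta_{k+1}/M_k)\le n.$$
Also $\sum w_i\le n$, $(\log w)_+\le w/e$ and $w\log w\ge-1/e$. Hence $\sum w_i\log w_i$ and $-\sum\delta_i\log w_i$ are each at most $n+n/e$. The second sum in the lemma is then at most $n+3n/e$. Finally, the vector with entries $\kappa_i$ for failures and $\min(\kappa_i,\eta_i)$ for censored subjects lies in $\mathcal K$. ∎

Let $v^{[s]}$ denote $v$ with its entries truncated to $[-s,s]$. The cone $\mathcal K$ is closed under truncation, so $\|\Pi g^{[s]}\|_\infty\le s$. The vector $y=g^{[s]}-\Pi g^{[s]}$ lies in the polar cone, and satisfies $\|y\|_\infty\le2s$ and $\|g-y\|\le\|\Pi g\|+2\|g-g^{[s]}\|$. Therefore, for every $v$,
$$g^{\rm T}v\le\big(\|\Pi g\|+2\|g-g^{[s]}\|\big)\|v\|+2sD(v),\qquad E\|g-g^{[s]}\|\le\sqrt n\,e^{-s^2/4}.\tag{A8}$$
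With Gordon's inequality, this gives a version for cones of the comparison of norms on random subspaces due to Kashin (1977) and Garnaev & Gluskin (1984).

Given the outcomes and $W$, the $x_i$ are independent, with densities proportional to
$$\exp\{-x^2/2+\delta_i\sigma x-H_0(\tilde T_i)e^{\sigma x}\}.$$
Write $\mu_i=f_{\delta_i}(\tilde T_i)$ for their means. By monotone likelihood ratios, $f_1$ is strictly decreasing, $f_0<f_1$, and each conditional law is stochastically smaller than $N(\sigma,1)$. Both functions are continuous. Each negative log density has second derivative at least one, so the conditional variances are at most one (Brascamp & Lieb, 1976). Hence, for any vector $v$ determined by $W$ and the outcomes,
$$v^{\rm T}x=v^{\rm T}\mu+O_p(\|v\|).\tag{A9}$$

By passing to subsequences, it is enough to prove (ii) in two cases. Steps 1 and 2 treat data that are censored or have $\liminf m/n>0$. Steps 3–6 treat uncensored data with $m=o(n)$, and also complete the proofs of (i) and (iii).

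*Step 1. On $\mathcal E_n$ with high probability, $\Delta(\mathcal K)\le m-cn$.* For uncensored data with $\liminf m/n>0$, this follows from $\Delta(\mathcal K)\le1+\log n$.

For censored data, let $y=g-\Pi g$ and let $\bar y$ be its expectation over $g$. The distance from $g$ to $\mathcal K+\mathbb Rx$ is at most $\|y-tx\|$ for every $t$. Squaring, averaging and minimising over $t$ gives
$$\Delta(\mathcal K+\mathbb Rx)\ge\Delta(\mathcal K)+(\bar y^{\rm T}x)^2/\|x\|^2.\tag{A10}$$
Since $y$ lies in the polar cone, $y_i\ge0$ for censored $i$, and $\sum_iy_if_1(\tilde T_i)\le0$. Thus
$$\bar y^{\rm T}\mu\le-\sum_{i:\delta_i=0}\bar y_i\{f_1(\tilde T_i)-f_0(\tilde T_i)\}.$$
Choose $0<t_1\le t_2<\infty$ with ${\rm pr}(t_1\le C_i\le t_2)>0$. At least $cn$ subjects fail before $t_1$, and at least $cn$ are censored in $[t_1,t_2]$. For each of the latter, $(\Pi g)_i$ is at most the entry of every earlier failure, and so is at most $\|g\|/(cn)^{1/2}$. Hence $\bar y_i\ge E\{g_i-\|g\|/(cn)^{1/2}\}_+$, which is bounded away from zero.

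It follows that $\bar y^{\rm T}\mu\le-cn$. Since $\|\bar y\|\le\sqrt n$, (A9) shows that the last term of (A10) is at least $c_1n$ for some $c_1>0$. If $\Delta(\mathcal K)>m-c_1n/2$, the kinematic bound shows that the column space of $W$ meets $\mathcal K+\mathbb Rx$ nontrivially with conditional probability tending to one. In that case $\mathcal E_n$ fails. This proves the claim, and also the last assertion of (i).

*Step 2. Part (ii) in the first case.* By (A8) and Step 1, the set of unit vectors with $D(v)\le\epsilon\sqrt n$ has width at most
$$\Delta(\mathcal K)^{1/2}+2\sqrt n(e^{-s^2/4}+s\epsilon)\le\sqrt m-c\sqrt n,$$
if we take $s$ large and then $\epsilon$ small. The column space of $W$ has codimension $m+1$ and therefore misses this set. Since $m\ge cn$, the singular values of $W$ lie between $c\sqrt n$ and $C\sqrt n$. Thus $D(W\theta)\ge cn\|\theta\|$ for all $\theta$.

Let $\eta^\circ$ minimise $L$ over the column space of $W$. Its existence is determined by $W$ and the outcomes, and is implied by $\mathcal E_n$. Applying Lemma A3 to $Z\tilde\beta=\tilde ax+W\tilde\theta$ and to $\eta^\circ$ gives
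$$\|\tilde\theta\|\le C(1+|\tilde a|),\qquad\|\eta^\circ\|_1\le Cn.\tag{A11}$$
It remains to bound $\tilde a$ below. For the rest of this step, $r$, $w$, $M$ and $\kappa$ are evaluated at $\eta^\circ$.

By (A11) and Lemma A3, $\sum\delta_i|\kappa_i|\le Cn$. There are at least $cn$ failures and $\kappa$ is monotone, so $\kappa$ changes by at most $C$ over the middle half of the failures. By (A7), some $M_k$ is at least $c_2n$, for a constant $c_2>0$. The sequence $M$ starts from zero and increases only at failures, by at most one each time. It is therefore at least $c_2n/2$ throughout a stretch containing $\lfloor c_2n/2\rfloor$ failures.

The law of $f_1(T)$ is continuous, so by the Glivenko–Cantelli theorem $f_1(\tilde T_i)$ falls by at least $c$ over any such stretch. Since $r_i\le0$ for censored subjects,
$$r^{\rm T}\mu\ge\sum_ir_if_1(\tilde T_i)=\sum_{k<n}M_k\{f_1(\tilde T_k)-f_1(\tilde T_{k+1})\}\ge cn.$$
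Lemma A3 gives $\max w_i=O(n/\log n)$, so $\|r\|^2\le n+n\max w_i=o(n^2)$. By (A9), $u:=r^{\rm T}x\ge cn$.

Next put $v=\sum w_ix_i^2\exp\{(x_i)_+\}$. The terms with $x_i>0$ have conditional expectation at most $C\sum w_i\le Cn$, by stochastic domination. For the other terms use $wx^2/4\le w\log w+e^{x^2/4}$ and Lemma A3. Thus $v=O_p(n)$.

For $0\le a\le1$,
$$-\tilde au\le L(Z\tilde\beta)-L(\eta^\circ)\le L(\eta^\circ+ax)-L(\eta^\circ)\le\sum_i\{w_i(e^{ax_i}-1)-a\delta_ix_i\}\le-au+a^2v/2.$$
The first inequality uses convexity and $W^{\rm T}r=0$, and the third uses $\log t\le t-1$. Taking $a=\min(1,u/v)$ gives $\tilde a\ge\min(1,u/v)/2$. So $\tilde a>0$ and $1/\tilde a=O_p(1)$, and (A11) proves (ii) in this case.

*Step 3. Existence and an upper bound.* From now on the data are uncensored, so $\mathcal K$ is the cone of nonincreasing vectors. Let $x_c$ be $x$ minus its average, and let $P$ project onto $\{1,x\}^\perp$. Every centred vector has the form $\eta=\alpha x_c+P\eta$.

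A positive fraction of subjects have $T_i\le1$ and $x_i<0$, and a positive fraction have $T_i>1$ and $x_i>1$. Pairing them shows that $D(x)\ge cn$. In the same way $D(-x)\ge cn$. Hence, for all centred $\eta$,
$$cn|\alpha|\le D(\eta)+\sqrt n\|P\eta\|.\tag{A12}$$
For $0\le t\le\sqrt n$, let $\mathcal T_t=\{P\eta:\|P\eta\|=1,\ D(\eta)\le t\}$. By (A12), the centred vectors $\eta$ in this definition have $|\alpha|\le C/\sqrt n$ and $\|\eta\|\le C$. Writing $g^{\rm T}P\eta=g^{\rm T}\eta-\alpha g^{\rm T}x_c$ and using (A8), we obtain
$$\omega(\mathcal T_t)\le C\{(\log n)^{1/2}+\sqrt n\,e^{-s^2/4}\}+2st.$$

The column space $\mathcal V$ of $PW$ is uniformly distributed in $\{1,x\}^\perp$, with codimension $m-1$. Take $t=0$ and let $s\to\infty$. If $m/\log n\to\infty$, then $\mathcal V$ misses $\mathcal T_0$. Any $Z\beta\in\mathcal K$ then has $PZ\beta=0$, and is constant by (A12). Almost surely this forces $\beta=0$, so $\mathcal E_n$ occurs. For censored data, apply this argument to the failures alone, splitting them at their population median in place of time 1. It gives ${\rm pr}(\mathcal E_n)\to1$ when $\limsup d/n<{\rm pr}(\delta_1=1)$, which completes (i).

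Now assume $m=o(n)$, and put
$$\bar m=m+\log n,\qquad A=(n\ell/\bar m)^{1/2}.$$
Then $A\to\infty$ and $A\le\sqrt n$. Let $\tilde\eta=\tilde\alpha x_c+P\tilde\eta$ be the centred version of $Z\tilde\beta$. In the remaining steps $r$, $M$ and $\kappa$ are evaluated at $\tilde\eta$, so $\|\tilde\eta-\kappa\|_1\le3n$ by Lemma A3.

If $m/\log n\to\infty$, take $s=2\sqrt\ell$ and $t=(m/\ell)^{1/2}/8$. Then $\omega(\mathcal T_t)\le\{1/2+o(1)\}\sqrt m$, so $\mathcal V$ misses $\mathcal T_t$ and $t\|P\tilde\eta\|\le D(\tilde\eta)\le3n$. With (A12), this gives
$$\|\tilde\eta\|\le C\sqrt nA\qquad(m/\log n\to\infty).\tag{A13}$$

*Step 4. A lower bound for every $m=o(n)$.* If $m=1$ then $\mathcal E_n$ fails almost surely, so let $m\ge2$. The score equations place $r$ in the orthogonal complement of $\mathcal V$ within $\{1,x\}^\perp$. We may represent this complement as the column space of $PG$, where $G$ is an $n\times(m-1)$ standard Gaussian matrix independent of $x$ and the outcomes. Write $r=PGv$.

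We bound $v$ using only $r_i\le1$; the estimate is of the type in Gluskin (1989). Let $\mathcal Y=\{m^{-1/2}P1_I:|I|=m\}$, where $1_I$ is an indicator vector. Choosing the largest entry of $g$ in each of $m$ blocks of length $\lfloor n/m\rfloor$ shows that $\omega(\mathcal Y)\ge c(m\ell)^{1/2}-2$. The unit sphere of $\mathbb R^{m-1}$ has width at most $\sqrt m$, and $\ell\to\infty$. Gordon's inequality therefore gives
$$c(m\ell)^{1/2}\|v\|\le\max_{|I|=m}m^{-1/2}\sum_{i\in I}r_i\le\sqrt m.$$
With $\iota_i=n-i$, it follows that
$$\sum_{k<n}M_k=\iota^{\rm T}r\le\|v\|\,\|G^{\rm T}P\iota\|\le C\ell^{-1/2}n^{3/2}\bar m^{1/2}=Cn^2/A.$$
Put $k_1=\lfloor n/3\rfloor$ and $k_2=n-k_1$. The function $\log(1+1/M)$ is convex and decreasing, so (A7) and Jensen's inequality give
$$\kappa_{k_1}-\kappa_{k_2}\ge\frac n3\log\Big(1+\frac A{Cn}\Big)\ge cA.\tag{A14}$$
By monotonicity $\|\kappa\|_1\ge cnA$, and hence $\|\tilde\eta\|\ge c\sqrt nA$. By (A12), $|\tilde\alpha|\le C+C\|P\tilde\eta\|/\sqrt n$. Since $A\to\infty$, these two bounds yield
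$$\|P\tilde\eta\|\ge c\sqrt n\max(A,|\tilde\alpha|).\tag{A15}$$

*Step 5. If $m/\log n\to\infty$, then $\tilde\alpha\ge cA$.* Fix a large constant $b$. By (A13), at most $Cn/b^2$ entries of $\tilde\eta$ exceed $bA$ in absolute value. Since $\sum x_{ci}^4\le Cn$, Hölder's inequality gives
$$|x_c^{\rm T}(\tilde\eta-\tilde\eta^{[bA]})|\le CnAb^{-1/2}.$$
Also $\|\tilde\eta^{[bA]}-\kappa^{[bA]}\|^2\le6bAn$. Replacing $\tilde\eta^{[bA]}$ by $\kappa^{[bA]}$ therefore changes its inner product with $x_c$ by $o_p(nA)$.

By the uniform law of large numbers, $n^{-1}\sum_{i\le k}x_{ci}=F(k/n)+o_p(1)$ uniformly in $k$. Here $F(u)=\int_0^uf_1\{Q(s)\}\,ds$, and $Q$ is the quantile function of $T$. The function $F$ is strictly concave and vanishes at 0 and 1, so it is positive in between.

By (A13), $\|\kappa\|_1\le CnA$, and monotonicity gives $|\kappa_{k_1}|,|\kappa_{k_2}|\le bA$ for large $b$. Summation by parts and (A14) now give
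$$x_c^{\rm T}\kappa^{[bA]}=\sum_{k<n}\Big(\sum_{i\le k}x_{ci}\Big)\big(\kappa^{[bA]}_k-\kappa^{[bA]}_{k+1}\big)\ge cnA-o_p(nA),$$
where $c$ does not depend on $b$. Taking $b$ large enough gives $\tilde\alpha=x_c^{\rm T}\tilde\eta/\|x_c\|^2\ge cA$.

*Step 6. From fitted values to coefficients.* Given $x$ and the outcomes, both $\mathcal E_n$ and $\tilde\eta$ depend on $W$ only through $\mathcal V$. Write $PW=OH$, where the columns of $O$ form an orthonormal basis determined by $\mathcal V$. Given $\mathcal V$, the law of the square matrix $H$ is invariant under rotations on either side. Hence $HH^{\rm T}$, like $H^{\rm T}H$, is a standard Wishart matrix of order $d-1$ with $n-2$ degrees of freedom.

For such a matrix and a fixed unit vector $e$, the variable $1/\{e^{\rm T}(HH^{\rm T})^{-1}e\}$ is chi-squared with $(n-2)-(d-1)+1=m$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). Since $PW\tilde\theta=P\tilde\eta$,
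$$\|\tilde\theta\|^2=\|P\tilde\eta\|^2/\chi_m^2.$$
Moreover $x_c^{\rm T}W$ is independent of $PW$, and hence of $\tilde\theta$. Thus
$$\tilde\alpha-\tilde a=x_c^{\rm T}W\tilde\theta/\|x_c\|^2=O_p(\|\tilde\theta\|/\sqrt n).$$
Since $\chi_m^2\le2\bar m$ with probability tending to one, (A15) gives the first assertion of (iii). If $m/\log n\to\infty$, then (A13), (A15) and Step 5 give $\|\tilde\theta\|\asymp A(n/m)^{1/2}$ and $\tilde a=\tilde\alpha+O_p(A/\sqrt m)\asymp A$. This proves (5) and the remaining case of (ii). ∎
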